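# Joint Cluster Analysis under Size Limits: The Capacitated Connected k-Center Problem, a Bicriteria Algorithm and a Nearly Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

The Connected $k$-Center (C$k$C) problem asks for $k$ disjoint clusters that are connected in a relationship graph and have small radius in an unrelated attribute metric. This article determines, up to lower-order factors and under the Exponential Time Hypothesis (ETH), how well the radius can be approximated when clusters must also approximately respect a common capacity. For arbitrary graphs on $n$ nodes, arbitrary metrics and arbitrary nonnegative node weights, we give a deterministic polynomial-time algorithm. It returns at most $k$ disjoint connected clusters, exceeds the capacity by a constant factor, and approximates the radius within $O(\log n\log\log n)$. Conversely, ETH implies that the ratio must be $\Omega(\log n/\log\log n)$, even if the capacity may be exceeded by a polylogarithmic factor. The lower bound needs only unit weights and a single real attribute, a setting in which C$k$C without capacities has a constant-factor approximation.

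**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; H.2.8 [Database Management]: Database Applications—*Data mining*

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Connected clustering, capacities, bicriteria approximation, hardness of approximation, districting

## 1. INTRODUCTION

Many datasets record both what their entities are like and how they are linked. Ge et al. [2008] proposed the Connected $k$-Center problem as a way of clustering with both kinds of information. The attributes define a distance, the links define a graph, and the task is to split the graph into $k$ connected parts of small radius. Neither kind of data is assumed to say anything about the other.

The difficulty lies in what Ge et al. call *bridge nodes*. Several clusters may need the same node in order to stay connected, and only one can have it. The nodes behind the bridge must then follow it into a cluster for which they were not intended. Repeated displacements of this kind increase the radius.

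Displacements also move weight. The C$k$C objective does not notice this, and a good solution may put nearly all nodes into one cluster. We therefore study the problem with a capacity on every cluster. Three requirements now interact: connectivity, radius and capacity. For unit weights and one real attribute, any two of them can be met within a constant factor (Table I). We show that, under ETH, meeting all three costs an essentially logarithmic factor in the radius even when the capacity is relaxed. We also show that such a factor suffices in every metric if the capacity is relaxed by a constant.

### 1.1 Motivating Applications

*Market segmentation* was one of the original motivations for C$k$C. A segment should consist of similar customers who can reach one another by word of mouth. If each segment is handed to one sales team, its total workload must be limited as well.

*Districting* groups geographic units into contiguous regions. A service region has a maximum population, and its units should be alike with respect to travel time, demography or measured data. The adjacency graph does not determine any of these distances.

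### 1.2 Contributions and Outline

An $(\alpha,\beta)$-approximation returns at most $k$ disjoint connected clusters. Their radius is at most $\alpha$ times the optimum, and their weights are at most $\beta$ times the capacity. Our results are the following.

1. We give a deterministic polynomial-time $(O(\log n\log\log n),\,580)$-approximation for a common capacity, arbitrary nonnegative weights and any metric (Theorem 4.8). We know of no earlier polylogarithmic guarantee for this problem.
2. Assuming ETH, every polynomial-time $(\alpha,\operatorname{polylog}n)$-approximation has $\alpha=\Omega(\log n/\log\log n)$. Assuming only $\mathrm P\ne\mathrm{NP}$, a constant $\alpha$ forces $\beta=n^{\Omega(1)}$. Both statements hold for unit weights and one real attribute (Theorem 3.4).

Under ETH, the best ratio is therefore $(\log n)^{1+o(1)}$ for every $\beta$ between 580 and $\operatorname{polylog}n$. The lower bound relies on the capacities, so it does not close the gap between the known bounds for C$k$C without them.

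Section 2 places these results in the literature. Section 3 defines the problem and proves the lower bounds. Section 4 develops the algorithm, and Section 5 lists open questions.

## 2. RELATED WORK

### 2.1 Connected Clustering

Ge et al. [2008] proved that C$k$C is NP-hard already for two clusters on a line, and solved it on trees. They also proposed computing overlapping clusters first and making them disjoint afterwards. Drexler et al. [2023] showed that the constant ratio claimed for this conversion does not hold. They obtained ratio $O(\log^2k)$ in general metrics and a constant ratio in fixed dimension. Eube and Röglin [2026] proved $\Omega(\log^*k)$-hardness, and Eube et al. [2025] studied the median objective. None of these algorithms bounds the weight of a cluster.

### 2.2 Size Constraints and Districting

Without connectivity, $k$-center with unit weights and a common capacity has a constant-factor approximation [Khuller and Sussmann 2000]. Without a metric, the heaviest of $k$ connected parts can be approximated within 3 [Casel et al. 2021]. Confluent flows [Chen et al. 2007] give connected parts around prescribed sinks with logarithmic overload, but do not control which sink a node reaches.

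Contiguity, size and compactness have been treated together on grids [Hettle et al. 2021] and on graphs of bounded width [Cohen-Addad et al. 2020; Blažej et al. 2023]. Van Dijk et al. [2026] give a 4-approximation for connected clustering with *lower* bounds on sizes. Their distance is that of the graph itself, and their number of clusters is free.

### 2.3 Techniques

Our reduction uses the bridge-node gadget of Ge et al., in a ladder form similar to that of van 't Hof et al. [2009]. The new ingredient is that capacities force every conflict in a chain of gadgets to be resolved in the same direction.

The algorithm borrows several standard tools:

- ball growing [Awerbuch 1985];
- depth-first trees for connected partitions, as in Borndörfer et al. [2021];
- rounding with additive error [Karp et al. 1987; Shmoys and Tardos 1993];
- choosing representatives in order of LP coverage [Chakrabarty et al. 2016];
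- pessimistic estimators [Raghavan 1988].

Step IV resembles pivoting [Ailon et al. 2008], and its measure of progress is related to the edge counting of Luby [1986]. Cluster aggregation [Busch et al. 2012, 2023] also attaches pieces to roots with polylogarithmic detour, but it starts from disjoint pieces and has no capacities.

## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

### 3.1 Preliminaries and Problem Definition

The relationship data form an undirected graph $G=(V,E)$ with $n$ nodes. The attribute data give a metric $d$ on $V$, in which distinct nodes may be at distance zero. Distances and diameters always refer to $d$, while paths and connectivity always refer to $G$. The radius of a set $Z$ is $\min_{c\in Z}\max_{v\in Z}d(c,v)$. Logarithms are binary unless a base is shown.

*Definition* 3.1 (*Capacitated C$k$C*). The input consists of $G$, $d$, an integer $k\le n$, weights $w:V\to\mathbb Q_{\ge0}$ and a capacity $U>0$. The task is to partition $V$ into at most $k$ connected clusters, each of weight at most $U$, so that the largest radius is minimum. This minimum is denoted by $opt$.

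Feasibility alone is the NP-hard problem of finding a balanced connected partition. Some slack in the capacity is therefore necessary.

*Definition* 3.2. An $(\alpha,\beta)$-*approximation* is a polynomial-time algorithm that, on every feasible instance, partitions $V$ into at most $k$ connected clusters of radius at most $\alpha\cdot opt$ and weight at most $\beta U$.

### 3.2 Complexity Analysis

We first describe the idea of the reduction. Clusters are arranged in levels, and consecutive levels compete for the bridge nodes of a 3SAT gadget. If the formula is unsatisfiable, one of the two must lose. There are many copies of each gadget, and each level has far more weight and far more clusters than the level below. The lower level can therefore afford to win in only a few copies. In some copy the higher level wins every time, and a node at the bottom is carried to the top.

**LEMMA 3.3.** *Let $\varphi$ be a 3SAT formula with $\nu\ge1$ variables and $\mu$ clauses, and let $D,\beta\ge1$ be integers. Put $\sigma=3\nu+\mu+1$ and $M=13\beta\sigma D$. There is a feasible instance with $2^D\le n\le M^{2D+4}$, a connected graph, unit weights and one real attribute, constructible in time polynomial in $n$, such that:*

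(a) *if $\varphi$ is satisfiable, then $opt\le1$;*

(b) *otherwise, every partition into at most $k$ connected clusters of size at most $\beta U$ has radius at least $D$.*

PROOF. We build the instance in four steps.

(1) *Towers.* A tower has one *ladder* for each level $i=1,\dots,D$. The ladder consists of spine nodes $a^i_0,\dots,a^i_\nu$ and two literal nodes for each variable $j$, both adjacent to $a^i_{j-1}$ and $a^i_j$. Level $i$ also has one node for each clause, adjacent to the level-$i$ nodes of its literals.

Write $b^i=a^i_\nu$, and add one further node $b^{D+1}$. For $i\le D$, join $b^{i+1}$ to all literal nodes of level $i$. The *entry* of level $i$ is $a^i_0$ for $i\le D$, and $b^{D+1}$ for $i=D+1$.

(2) *Heavy nodes.* For $i\le D$, call $b^{i+1}$ and the clause nodes of level $i$ the *heavy nodes of class $i+1$*. Attach $M^{i+1}$ pendant leaves to each of them.

(3) *Hubs.* Take $T=M^{D+2}$ towers. For $i=1,\dots,D+1$, create $M^i$ hubs of level $i$ and divide the towers evenly among them. Join each hub to the level-$i$ entries of its $T/M^i$ towers. Join the hubs of level 1 by a path, which makes $G$ connected. Set
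$$k=\sum_{i=1}^{D+1}M^i\le 2T/M,\qquad U=5\sigma T.$$

(4) *Attributes.* Hubs and spine nodes of level $i$ have coordinate $2i$. Literal nodes of level $i$ have coordinate $2i+1$. Heavy nodes of class $i+1$ and their leaves have coordinate $2i+2$.

Any truth assignment divides a tower into parts $1,\dots,D+1$. For $i\le D$, part $i$ contains the spine and the false literals of level $i$. For $i\ge2$, it contains the true literals of level $i-1$ and the heavy nodes of class $i$ with their leaves. Part $i$ has at most $\sigma(1+M^i)\le2\sigma M^i$ nodes, so a tower has at most $4\sigma M^{D+1}$ nodes.

Give each top-level hub its $M$ towers, and let every other hub join an adjacent cluster. The resulting clusters have size at most $4\sigma T+k\le U$. Hence the instance is feasible, and $T\le n\le M^{D+1}U\le M^{2D+4}$.

For (a), use a satisfying assignment, and give each hub of level $i$ part $i$ of each of its towers. The false literals connect the entry to $b^i$, and the true literals connect $b^i$ to the clause nodes of level $i-1$. Each cluster is thus connected, has at most $1+2\sigma T\le U$ nodes, and lies within distance 1 of its hub.

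For (b), consider a partition as in the statement. A cluster without a hub lies inside one tower. Discard the towers containing such a cluster, of which there are at most $2T/M$. In the remaining towers, every leaf is in the same cluster as its neighbor.

Fix $i\le D$. At most $2M^i$ clusters contain a hub of level at most $i$, and together they have at most $10\beta\sigma TM^i$ nodes. Discard every remaining tower in which one of these clusters contains a heavy node of class $i+1$. Such a node brings $M^{i+1}$ leaves with it, so at most $10\beta\sigma T/M$ towers are discarded for this $i$.

Since $2+10\beta\sigma D<M$, some tower survives. Let $Z$ be the cluster of its node $b^1$. Follow a path in $Z$ from $b^1$ until it first reaches a hub, and let $i$ be the level of that hub.

Suppose that $i\le D$. Then $Z$ contains neither $b^{i+1}$ nor a clause node of level $i$ of this tower. With those nodes removed, the ladder of level $i$ is attached to the rest of the tower only at $b^i$. The path must therefore traverse the ladder from $b^i$ to $a^i_0$, using a literal node of every variable. Declare one such literal false for each variable. Some clause is falsified. Its node lies outside $Z$, while all its neighbors other than leaves lie in $Z$. Its cluster therefore contains no hub, a contradiction.

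Hence $i=D+1$. The cluster $Z$ contains the coordinates $2$ and $2D+2$, so its radius is at least $D$. □

We use ETH in the following form: 3SAT cannot be decided in time $2^{o(\nu+\mu)}$ [Impagliazzo et al. 2001]. The approximation guarantees excluded below need hold only for sufficiently large $n$.

**THEOREM 3.4.** *The following hold even for connected graphs, unit weights and one real attribute.*

(a) *Unless $\mathrm P=\mathrm{NP}$, for every constant $\alpha\ge1$ there is an $\varepsilon>0$ such that no $(\alpha,n^\varepsilon)$-approximation exists.*

(b) *Unless NP has quasi-polynomial-time algorithms, no $(\log^{1-\varepsilon}n,\log^cn)$-approximation exists for any constants $\varepsilon,c>0$.*

(c) *Under ETH, for every constant $c>0$ there is a $\gamma>0$ such that no $(\gamma\log n/\log\log n,\ \log^cn)$-approximation exists.*

PROOF. An algorithm with ratio below $D$ and capacity factor at most $\beta$ decides $\varphi$: run it on the instance of Lemma 3.3 and test whether the radius is below $D$. It remains to choose the parameters, and we may assume that $\sigma$ is large.

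For (a), take $D=\lfloor\alpha\rfloor+1$ and $\beta=13\sigma D$. Then $n\le\beta^{4D+8}$ is polynomial in $\sigma$, and $\varepsilon=1/(4D+8)$ suffices.

For (b), take $\beta=\sigma$ and $D=\lceil\log^a\sigma\rceil$, where the constant $a>0$ satisfies $(a+1)(1-\varepsilon)<a$. Then $\log n=O(\log^{a+1}\sigma)$. It follows that $\log^{1-\varepsilon}n<D$ and $\log^cn\le\beta$.

For (c), take $\beta=\lceil\sigma^c\rceil$ and $D=\lceil\sqrt\sigma\rceil$. Then $\log n\le CD\log\sigma$ for a constant $C=C(c)$, so $\log^cn\le\beta$. Also $\log\log n\ge\frac12\log\sigma$, which gives $\log n/\log\log n\le2CD$. Any $\gamma<1/(2C)$ would decide $\varphi$ in time $2^{O(\sqrt\sigma\log\sigma)}$. □

## 4. APPROXIMATION ALGORITHM

### 4.1 Overview

Like Ge et al., we first give every node a path to a cluster and then resolve the overlaps between these paths. Two difficulties arise with capacities.

The first is that an overloaded cluster cannot always be split into a few lighter connected clusters, as a star shows. We therefore begin with a forest of bounded degree, which can always be split, and whose removal leaves only light connected sets of small diameter.

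The second is that assigning one path captures the nodes of all paths that cross it. Crossing is symmetric, so these captures cancel on average if paths are assigned at rates proportional to their weights. We use this cancellation once every single capture is small.

The algorithm has five steps.

- Step I: Build the forest, called the *backbone*.
- Step II: Choose roots by linear programming, and route every other node to a root.
- Step III: Assign heavily crossed routes in blocks.
- Step IV: Assign the remaining routes one at a time.
- Step V: Cut the backbone into clusters.

Throughout this section the instance is feasible. Replace each weight $w(v)$ by $(\lfloor nw(v)/U\rfloor+1)/(2n)$. Weights are now positive multiples of $1/(2n)$. Every optimal cluster has weight at most 1, so $w(V)\le k$. A set of new weight $x$ has original weight at most $2xU$.

Let $J=\lceil\log4n\rceil$, and let $p$ be the least positive integer with $2^{p-1}\ge1000pJ^2$. Given a guess $\rho$ for $2\,opt$, define
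$$q=1000pJ,\qquad \eta=q^{-2},\qquad h=\lceil\log_{9/8}(16/\eta)\rceil,\qquad R=16(h+2)\rho .$$
Thus $p,h=O(\log\log n)$ and $q=O(\log n\log\log n)$.

We will repeatedly use a standard rounding lemma [Karp et al. 1987; Shmoys and Tardos 1993]. We include a proof of the form we need.

**LEMMA 4.1.** *Suppose that each of a set of items has a probability distribution over finitely many options. Option $o$ has a cost and a nonnegative load vector $(a_{os})_s$ with $\sum_sa_{os}\le\tau$. In polynomial time, one can choose an option for each item so that the total cost is at most its expectation, and the total load in each coordinate exceeds its expectation by at most $\tau$.*

PROOF. Minimize the cost over all distributions $(x_o)$ whose loads are at most the given expectations. Take an optimal vertex and permanently fix its integral variables.

Suppose that $f>0$ variables are fractional and that they belong to $f'$ items. Then $f-f'\ge1$, and at least $f-f'$ load constraints remain because the solution is a vertex. Summing over the fractional variables, we have
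$$\sum_s\sum_oa_{os}(1-x_o)\le\tau\sum_o(1-x_o)=\tau(f-f').$$
So some remaining constraint $s$ has $\sum_oa_{os}(1-x_o)\le\tau$. Its load can grow by at most $\tau$, whatever is chosen later. Drop it and repeat. □

### 4.2 Step I: The Backbone

**LEMMA 4.2.** *In polynomial time, one can compute an integer $t\ge0$ and a list of forests in $G$ such that:*

(a) *each forest has at most $2t$ trees and maximum degree at most 10, and each of its trees has diameter $O(R\log2k)$;*

(b) *for each forest, every connected set that avoids it and has diameter at most $R$ has weight at most 16;*

(c) *for every partition of $V$ into sets of weight at most 1, some forest in the list meets at least $4t$ of the sets.*

PROOF. For a connected set $K$, fix a depth-first spanning tree. The *skeleton* of $K$ consists of the nodes whose subtrees have weight more than 16. Let $\lambda(K)$ be the number of skeleton nodes with no child in the skeleton. We use three facts.

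- The skeleton can be divided into $\lambda(K)$ disjoint paths.
- The subtrees at these $\lambda(K)$ nodes are disjoint, and each weighs more than 16. In particular, $\lambda(K)\le k$.
- Removing the skeleton from $K$ leaves components of weight at most 16, because every edge within $K$ joins an ancestor to a descendant.

Start with $H=G$. While $H$ is nonempty, pick a node $v$ of $H$. Let $K_j$ be the component of $v$ among the nodes of $H$ within distance $jR$ of $v$. Take the least $j\ge0$ with $\lambda(K_{j+1})\le2\lambda(K_j)$. By minimality $\lambda(K_j)\ge2^j-1$, so $j\le\log(k+1)$.

Record the skeleton paths of $K_{j+1}$. Also record the $\lambda(K_j)$ disjoint heavy subtrees of $K_j$, which we call *territories*. By the third fact, each territory meets a recorded path. Delete $K_j$ and the skeleton of $K_{j+1}$ from $H$, and continue.

Let $t$ be the total number of territories. They are pairwise disjoint. There are at most $2t$ recorded paths, also pairwise disjoint. Each territory and each path has diameter $O(R\log2k)$.

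To prove (b), let $Y$ be a connected set of diameter at most $R$ that avoids the recorded paths. Consider the first iteration that deletes a node of $Y$. That node lies in $K_j$, and all of $Y$ is still in $H$. Hence $Y\subseteq K_{j+1}$, and the third fact gives $w(Y)\le16$.

A forest is obtained by selecting eight nodes in each territory, with repetitions allowed. Start with the recorded paths. For each selected node in turn, add a path inside its territory that stops at the first node of the current forest. No new tree is created, and degrees stay at most $2+8$. Every added node lies in a territory that meets the recorded path of its tree. This proves (a).

It remains to specify the selections. Give each node $v$ exactly $2nw(v)$ tokens, so that a territory $Y$ has $m_Y\le2n^2$ tokens. Choose a prime $Q$ with $2n^2\le Q\le4n^2$, and number the selections $i=1,\dots,8t$, noting that $8t<Q$. For $(a,b)\in\mathbb Z_Q^2$, selection $i$ takes the owner of token $((a+bi)\bmod Q)\bmod m_Y$ in its territory $Y$. The list contains one forest for each pair $(a,b)$.

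For uniform $(a,b)$, the selections are pairwise independent. A selection in $Y$ takes $v$ with probability at most $2w(v)/w(Y)\le w(v)/8$. The expected number $x_O$ of selections in a set $O$ of the partition is therefore at most 1. The expected number of pairs of selections falling in the same set is at most $\sum_Ox_O^2/2\le4t$. So for some $(a,b)$, at least $8t-4t$ different sets are met. □

### 4.3 Step II: Roots and Routes

Fix a forest from the list, and let $S$ be its node set. For $v\notin S$, let $N(v)$ be the component of $v$ among the nodes of $G-S$ within distance $\rho$ of $v$. Let $S(v)$ consist of the nodes of $S$ that are adjacent to $N(v)$ and within distance $\rho$ of $v$.

The following linear program has nonnegative variables $y_c$ for $c\notin S$, $x_{vc}$ for $c\in N(v)$, and $z_{vs}$ for $s\in S(v)$:
$$
\begin{aligned}
\text{minimize}\quad&\sum_cy_c+\tfrac12\Big(w(S)+\sum_{v,s}w(v)z_{vs}\Big)\\
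\text{subject to}\quad&\sum_cx_{vc}+\sum_sz_{vs}=1&&(v\notin S),\\
&x_{vc}\le y_c&&(v\notin S,\ c\in N(v)),\\
&\sum_vw(v)x_{vc}\le y_c&&(c\notin S),\\
&\sum_vw(v)z_{vs}\le1&&(s\in S).
\end{aligned}
$$
We say that the forest *passes* if this program is feasible and has value at most $k-2t$.

**LEMMA 4.3.** *For $\rho=2\,opt$, some forest in the list passes.*

PROOF. Optimal clusters have diameter at most $\rho$. By Lemma 4.2(c), some forest meets $k_1\ge4t$ of them. In each optimal cluster that avoids $S$, choose a node $c$, set $y_c=1$, and assign the cluster to $c$. In each other cluster, assign every $v\notin S$ to the first node of $S$ on a path from $v$ inside the cluster. This solution is feasible and has value at most $(k-k_1)+k_1/2\le k-2t$. □

The algorithm takes the smallest $\rho\in\{2d(u,v):u,v\in V\}$ for which a forest passes, and uses that forest as its backbone. Thus $\rho\le2\,opt$.

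**LEMMA 4.4.** *In polynomial time, one can compute $m$ disjoint connected subsets of $V\setminus S$, called cores, each of diameter at most $6\rho$, with the following properties. Call the cores and the single nodes of $S$ the roots, and let $W$ be the weight outside the cores.*

(a) $m+W/2\le k-2t$.

(b) *Every node outside the roots is given a path of diameter at most $8\rho$ that ends on first reaching a root.*

(c) *Each root, together with the nodes whose paths end in it, has weight at most 19.*

PROOF. Take an optimal solution of the program, and write $\mathrm{cov}(v)=\sum_cx_{vc}$. Form an auxiliary graph on $V\setminus S$ in which $u$ and $v$ are adjacent if $N(u)$ meets $N(v)$.

Scan the nodes in nonincreasing order of $\mathrm{cov}$. A node joins the *group* of an earlier leader within three auxiliary steps if there is one. Otherwise it becomes the leader of a new group. A member of the group of $\ell$ is joined to $\ell$ by a path in $G-S$ that lies in at most four consecutive sets $N(\cdot)$, and so has diameter at most $8\rho$. The union of these paths has diameter at most $16\rho\le R$. By Lemma 4.2(b), every group has weight at most 16.

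For a leader $\ell$, let $K_\ell$ be the union of all sets $N(u)$ that meet $N(\ell)$. This set is connected and lies within $3\rho$ of $\ell$. The sets $K_\ell$ are disjoint because leaders are at least four auxiliary steps apart. Put
$$\omega_\ell=\min\Big\{1,\sum_{c\in N(\ell)}y_c\Big\}.$$
Every member $v$ of the group satisfies $\mathrm{cov}(v)\le\mathrm{cov}(\ell)\le\omega_\ell$.

Apply Lemma 4.1 with the leaders as items and $\tau=16$. Each leader has the following options.

- It is *open* with probability $\omega_\ell$. This costs $1-w(K_\ell)/2$ and creates no load.
- If $\omega_\ell<1$, it is *closed* with probability $1-\omega_\ell$. This costs nothing. Each member $v$ of the group puts load $w(v)z_{vs}/(1-\mathrm{cov}(v))$ on each $s\in S(v)$.

The expected load on each $s$ is at most 1, so its load after rounding is at most 17. The cores are the sets $K_\ell$ of the open leaders.

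To prove (a), let $C$ be the disjoint union of the sets $N(\ell)$. If $x_{vc}>0$ for some $c\in N(\ell)$, then $v\in K_\ell$. For a given $v$, this happens for at most one leader, and then $\sum_{c\in C}x_{vc}\le\omega_\ell$. Consequently,
$$w(V)\le w(S)+\sum_{v,s}w(v)z_{vs}+\sum_\ell\omega_\ell w(K_\ell)+\sum_{c\notin C}y_c .$$
We also have $\sum_\ell\omega_\ell\le\sum_{c\in C}y_c$. The cost guarantee of Lemma 4.1 and these two inequalities give
$$m+\frac W2\le\frac{w(V)}2+\sum_\ell\omega_\ell\Big(1-\frac{w(K_\ell)}2\Big)\le\sum_cy_c+\frac12\Big(w(S)+\sum_{v,s}w(v)z_{vs}\Big)\le k-2t .$$

A member of an open group takes its path to the leader. For the members $v$ of closed groups, apply Lemma 4.1 again with $\tau=1$: option $s\in S(v)$ has probability $z_{vs}/(1-\mathrm{cov}(v))$ and puts load $w(v)$ on $s$. Each $s$ is chosen by nodes of total weight at most 18. The path of $v$ runs inside $N(v)$ and then steps to its chosen $s$. Stop all paths on first reaching a root. This proves (b), and also (c) for the nodes of $S$.

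Finally, a core and the paths ending in it form a connected set in $G-S$ of diameter at most $22\rho\le R$. This set has weight at most 16. □

### 4.4 Step III: Heavily Crossed Routes

Steps III and IV maintain disjoint connected sets called *pieces*, which are initially the roots. A node outside the pieces is *free*. Each free node $v$ has a *route* $P_v$, which is a path of free nodes starting at $v$. It also has an *anchor*, which lies in a piece and is adjacent to the end of $P_v$. The route followed by the anchor is always an initial segment of the path from Lemma 4.4, so it has diameter at most $8\rho$.

The *load* of a piece is its own weight plus the weight of the free nodes anchored in it. Two free nodes are *rivals* if their routes intersect. This relation is symmetric, and every free node is its own rival. Write $\mathrm{Riv}(A)$ for the set of all rivals of nodes in $A$, and put $\deg(v)=w(\mathrm{Riv}(v))$.

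To *absorb* a set $A$ of free nodes, put $X=\bigcup_{u\in A}P_u$ into a piece. Every remaining route that meets $X$ is cut just before its first node in $X$, and that node becomes its anchor. The nodes that enter $X$ or become anchored in $X$ are exactly those of $\mathrm{Riv}(A)$. Routes only become shorter, so no degree increases.

**LEMMA 4.5.** *In polynomial time, one can reach a state in which every free node has degree at most $\eta$, and every piece has load at most 124 and diameter $O(hR)$. This state has one piece for each root and at most $W/16$ further pieces.*

PROOF. We first form blocks and then decide where to attach them.

*Forming blocks.* While some free $v$ has $\deg(v)>\eta$, put $A_0=\mathrm{Riv}(v)$ and $A_{i+1}=\mathrm{Riv}(A_i)$. The routes of $A_h$ form a connected set in $G-S$ that lies within $8(h+2)\rho=R/2$ of $v$. Hence $w(A_h)\le16$. Since $w(A_0)>\eta$, some $i<h$ satisfies $w(A_{i+1})\le\frac98w(A_i)$.

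Absorb $A_i$ into a new piece $X$, called a *block*. It is connected and has diameter at most $R$. Write $A(X)=A_i$ and $B(X)=A_{i+1}\setminus A_i$. Then
$$\eta<w(A(X))\le16,\qquad w(B(X))\le w(A(X))/8 .$$
The sets $A(X)$ are pairwise disjoint. The *parent* of $u\in A(X)$ is the root or block that contained the anchor of $u$ just before $X$ was formed. If the parent is a block $X'$, then $u\in B(X')$.

*Ranks.* Roots have rank 0. The rank of a block $X$ is one more than a weighted median of the ranks of the parents of the nodes in $A(X)$. Thus, if $X$ has rank $j$, at least half of the weight of $A(X)$ has parents of rank at most $j-1$, and at least half has parents of rank at least $j-1$.

Let $W_j$ be the sum of $w(A(X))$ over the blocks of rank at least $j$. Then $W_1\le W$, and for $j\ge1$,
$$W_{j+1}\le2\sum_{\mathrm{rank}(X)\ge j}w(B(X))\le W_j/4 .$$

Put $\tau_j=16\cdot2^{1-j}$. Call a block of rank $j$ *independent* if $w(A(X))>\tau_j$. No block of rank 1 is independent, so the number of independent blocks is at most $\sum_{j\ge2}W_j/\tau_j\le W/16$. Each of them starts a piece of its own.

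*Attaching the other blocks.* Treat the ranks $j=1,2,\dots$ in order. The options of a block $X$ of rank $j$ are the nodes $u\in A(X)$ whose parents have smaller rank, with probabilities proportional to $w(u)$. Option $u$ merges $X$ with the piece containing the parent of $u$, to which $X$ is adjacent, and charges $w(A(X))$ to that piece. The expected charge from option $u$ is at most $2w(u)$. Choose the options by Lemma 4.1 with $\tau=\tau_j$.

Consider a resulting piece, and let $b$ be its total charge. It started from a root of load at most 19, or from an independent block with $w(A(X)\cup B(X))\le18$. The nodes whose parents lie in the piece therefore have total weight at most $19+b/8$. Summing over the ranks gives
$$b\le2(19+b/8)+\sum_j\tau_j\le 70+b/4 .$$
So $b\le280/3$, and the load of the piece is at most $19+\frac98b\le124$.

An attached block of rank $j$ has $\tau_j>\eta$, so $j=O(h)$. Each of its nodes is within $R+8\rho$ of the chosen parent, which has smaller rank. Roots and independent blocks have diameter at most $R$. The diameter bound follows. □

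### 4.5 Step IV: The Remaining Routes

Give every node a *generation* $g(v)$, initially 0. To *fire* a free node $u$, absorb $\{u\}$ into the piece containing its anchor. Then give every node that was a rival of $u$ the generation $g(u)+1$, where $g(u)$ is the value before the firing.

A *scale* is one of the numbers $2^{-1},\dots,2^{-J}$. For $\Delta>0$, define
$$e(\Delta)=\sum_{v\text{ free},\ \deg(v)>\Delta}w(v)\deg(v).$$
Write $L_Z$ for the load of piece $Z$. We track three quantities:
$$\Phi=\sum_{v\in V}w(v)2^{g(v)},\qquad \Lambda=\sum_Z(1+L_Z)^q,\qquad \Psi=\sum_{\text{scales }\Delta}\Delta^p\,e(\Delta).$$
They measure displacement, overload and remaining crossings, respectively. Every free node has degree at least $1/(2n)>2^{-J}$. As long as a free node exists, we therefore have
$$2^{-(p+2)J}\le\Psi\le2^J. \tag{1}$$

Step IV applies one rule until no free node remains: *fire a node whose firing does not increase* $\Phi\Lambda\Psi^{320}$.

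To see that such a node exists, we average over suitable firing rates. Rates proportional to weight would make all transfers of load cancel, but nodes of large degree would then raise $\Phi$ too quickly. At each scale we exclude those nodes. We also exclude the nodes of heavily loaded pieces, which limits the harm done by the lost symmetry.

**LEMMA 4.6.** *If a free node exists and all degrees are at most $\eta$, then some firing does not increase $\Phi\Lambda\Psi^{320}$.*

PROOF. Write $\partial_u$ for the change caused by firing $u$. The *price* of a free node $v$ anchored in $Z$ is $\pi(v)=(1+L_Z)^{q-1}$. Note that $\sum_{v\text{ free}}w(v)\pi(v)\le\Lambda$.

Put $\delta=2^{1-p}$. By the choice of $p$, we have $\delta\le1/(qJ)\le1/8$. Call a scale $\Delta$ *good* if $e(\Delta)>0$ and $e(2\Delta)\le\delta e(\Delta)$. Every other scale satisfies $\Delta^pe(\Delta)\le\frac12(2\Delta)^pe(2\Delta)$. Since $e(1)=0$, the good scales contribute at least half of $\Psi$.

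For a good scale $\Delta$, define
$$\theta_\Delta=\frac{16\Delta\Lambda}{e(\Delta)},\qquad I_\Delta=\{u\text{ free}:\deg(u)\le2\Delta,\ \pi(u)\le\theta_\Delta\}.$$
The free nodes of price above $\theta_\Delta$ have total weight at most $\Lambda/\theta_\Delta$. Hence
$$\sum_{u\text{ free},\,u\notin I_\Delta}w(u)\deg(u)\le e(2\Delta)+\frac{2\Delta\Lambda}{\theta_\Delta}\le\frac{e(\Delta)}4. \tag{2}$$

Define the rate $r(u)$ as the sum of $w(u)/\Delta$ over the good scales $\Delta$ with $u\in I_\Delta$. These scales are all at least $\deg(u)/2$, so a geometric sum gives
$$r(u)\deg(u)\le4w(u). \tag{3}$$

*Displacement.* We have $\partial_u\Phi\le2\cdot2^{g(u)}\deg(u)$. By (3),
$$\sum_ur(u)\,\partial_u\Phi\le8\Phi. \tag{4}$$

*Overload.* Put $\kappa=2/q$. For $a\ge1$ and $0\le x\le\eta=q^{-2}$, the mean value theorem gives
$$(a+x)^q-a^q\le(1+\kappa)qa^{q-1}x,\qquad a^q-(a-x)^q\ge(1-\kappa)qa^{q-1}x .$$
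Firing $u$ transfers weight at most $\eta$, namely that of the rivals of $u$ anchored in other pieces. Adding nonnegative terms for the rivals anchored in the same piece, we obtain
$$
\begin{aligned}
\partial_u\Lambda&\le q\sum_{v\in\mathrm{Riv}(u)}w(v)\big((1+\kappa)\pi(u)-(1-\kappa)\pi(v)\big)\\
&=4\pi(u)\deg(u)+q(1-\kappa)\sum_{v\in\mathrm{Riv}(u)}w(v)\big(\pi(u)-\pi(v)\big).
\end{aligned}
$$
For a good scale $\Delta$, consider the sum
$$\sum_{u\in I_\Delta}\ \sum_{v\in\mathrm{Riv}(u)}w(u)w(v)\big(\pi(u)-\pi(v)\big).$$
The terms with $v\in I_\Delta$ cancel, because rivalry is symmetric. The terms with $\pi(v)>\theta_\Delta$ are negative. All other terms have $\deg(v)>2\Delta$, and they total at most $\theta_\Delta e(2\Delta)\le16\delta\Delta\Lambda$. Dividing by $\Delta$, summing over the at most $J$ good scales, and using (3) for the term $4\pi(u)\deg(u)$, we get
$$\sum_ur(u)\,\partial_u\Lambda\le16\Lambda+16qJ\delta\Lambda\le32\Lambda. \tag{5}$$

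*Crossings.* Fix a good scale $\Delta$, and let $H$ be the set of free nodes of degree above $\Delta$. Then $w(H)\le e(\Delta)/\Delta$. For $v\in H$, put $b(v)=w(\mathrm{Riv}(v)\cap I_\Delta)$. Symmetry and (2) give
$$\sum_{v\in H}w(v)b(v)\ge\tfrac34e(\Delta).$$

Order the rivals of $v$ by the first node of $P_v$ that their routes contain, breaking ties arbitrarily. When a rival $u$ fires, $v$ loses $u$ and all later rivals. This includes the case in which $v$ itself is absorbed. The contribution of $v$ to $e(\Delta)$ then falls by at least $w(v)$ times the weight lost.

Multiply this decrease by $w(u)$ and sum over the rivals $u\in I_\Delta$. The result is at least $w(v)b(v)^2/2$. By the Cauchy–Schwarz inequality,
$$-\sum_{u\in I_\Delta}\frac{w(u)}\Delta\,\partial_ue(\Delta)\ \ge\ \frac1{2\Delta}\sum_{v\in H}w(v)b(v)^2\ \ge\ \frac{(3e(\Delta)/4)^2}{2\Delta\,w(H)}\ \ge\ \frac{e(\Delta)}4 .$$
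No firing increases any $e(\cdot)$, and the good scales contribute at least half of $\Psi$. Hence
$$\sum_ur(u)\,\partial_u\Psi\le-\Psi/8. \tag{6}$$

In particular, not all rates are zero. By (4), (5) and (6), some $u$ satisfies
$$\frac{\partial_u\Phi}\Phi+\frac{\partial_u\Lambda}\Lambda+320\,\frac{\partial_u\Psi}\Psi\le0 .$$
The lemma follows from $1+x\le\exp(x)$. □

**LEMMA 4.7.** *Step IV runs in polynomial time and creates no new piece. When it ends, the pieces partition $V$, and each has weight at most 250 and diameter $O(hR+q\rho)$.*

PROOF. Degrees never increase, so Lemma 4.6 applies throughout. Each firing absorbs at least one node. A suitable firing is found by trying all free nodes, and all numbers involved have polynomial length.

Initially, $\Phi=w(V)$ and $\Lambda\le n\,125^q$. Just before the last firing, (1) shows that $\Psi$ has fallen by a factor of at most $2^{(p+3)J}\le2^{2pJ}$. At that time,
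$$\Phi\Lambda\le w(V)\cdot n\,125^q\cdot2^{640pJ}\le w(V)\,250^q .$$
Since $\Phi\ge w(V)$, every load is at most 249. Since $\Lambda\ge1$ and all weights are at least $1/(2n)$, every generation is $O(q)$. The last firing adds at most $\eta$ to a load and at most 1 to the largest generation.

For the diameter, we use the following invariant. Each node $v$, or its anchor if $v$ is free, lies within $8\rho\,g(v)$ of the part of its piece that existed before Step IV. Firing $u$ preserves this invariant. Indeed, every node of $P_u$ is within $8\rho$ of the anchor of $u$, and every former rival of $u$ now lies in $P_u$ or is anchored there. Lemma 4.5 then gives the stated bound. □

### 4.6 Step V: Back to Capacitated C$k$C

Every backbone node lies in its own piece, so there may still be too many pieces. Give each backbone node the weight of its piece, and root each backbone tree. As long as a tree has weight at least 4, detach the subtree of a deepest node whose subtree weighs at least 4. The remainder of the tree, if nonempty, forms one more part.

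The pieces belonging to one part are merged into a cluster. Each piece that contains no backbone node is a cluster by itself.

**THEOREM 4.8.** *Steps I–V form a deterministic polynomial-time $(O(\log n\log\log n),\,580)$-approximation for Capacitated C$k$C, for every undirected graph, every metric, all nonnegative weights and any common capacity $U$.*

PROOF. The clusters partition $V$. They are connected, since the pieces of a part are joined by backbone edges.

The top node of a detached subtree has weight at most 250. It has at most ten children, and each child's subtree weighs less than 4. Every cluster therefore has weight at most 290, which is at most $580U$ in the original weights.

The pieces containing backbone nodes avoid the cores, so their total weight is at most $W$. They form at most $W/4+2t$ clusters. There are at most $m+W/16$ other clusters. By Lemma 4.4(a), the total is at most
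$$m+\frac W{16}+\frac W4+2t\le k .$$

By Lemmas 4.2(a) and 4.7, every cluster has diameter
$$O(R\log2k+hR+q\rho)=O(\rho\log n\log\log n).$$
Since $\rho\le2\,opt$, any node of a cluster may serve as its center. □

*Remark.* If exactly $k$ clusters are required, repeatedly split off a leaf of a spanning tree of some cluster that has more than one node. This increases neither weights nor diameters.

Table I compares the full problem with its three relaxations.

**Table I. Approximability Results**

| Requirements | Upper bound | Source or lower bound |
|---|---|---|
| Radius and capacity, unit weights | $O(1)$ | Khuller and Sussmann [2000] |
| Connectivity and capacity | factor 3 in the capacity | Casel et al. [2021] |
| Connectivity and radius | $O(1)$ in fixed dimension, $O(\log^2k)$ in general | Drexler et al. [2023] |
| All three, $580\le\beta\le\operatorname{polylog}n$ | $O(\log n\log\log n)$ in every metric | $\Omega(\log n/\log\log n)$ on the line, under ETH |

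## 5. CONCLUSION

We have shown that a constant relaxation of the capacity suffices to approximate Capacitated C$k$C within $O(\log n\log\log n)$, with no additional clusters and no overlap. Under ETH, this ratio is optimal up to a factor of $O((\log\log n)^2)$. Neither low dimension nor a polylogarithmic relaxation of the capacity avoids the lower bound.

Several questions remain. One is to close the remaining gap, and another is to obtain a nearly logarithmic lower bound from $\mathrm P\ne\mathrm{NP}$ alone. We have not optimized the constant 580, which is too large for practical use, and it would be valuable to bring it close to the factor 3 known when the radius is ignored. Finally, our algorithm bounds weights only from above. Applications that require nearly equal populations need bounds on both sides.
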